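# Sharp dimension thresholds for variable selection in model-based discriminant analysis

Claude

*Autonomous unpublished manuscript*

*AMS subject classification:* 62H30

*Keywords:* Variable roles; Gaussian classification models; BIC; High dimension; Sharp threshold

**Abstract**

The recovery of relevant, redundant and independent variables in Gaussian discriminant analysis is studied when the number $Q$ of predictors grows with the sample size $n$. Maugis, Celeux and Martin-Magniette stated the consistency of a BIC-like criterion for this problem in fixed dimension. Its exact range of validity is determined here for a fixed informative part and noise variables of equal variance. Under generic conditions, the probability of selecting the true model drops from one to zero at $Q=c\sqrt n(\ln n)^{5/4}$, with an explicit constant $c$. A modified procedure is then proved to recover the whole model in any dimension, with a finite-sample error bound and no compactness or eigenvalue assumption. After a screening step, it tolerates $e^{cn}$ noise variables for every $c$ below an explicit constant $c^\star$. No procedure can guarantee recovery above $c^\star$.

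## 1. Introduction

A Gaussian classifier estimates a mean vector and a variance matrix in each class. When predictors are numerous, most of them have to be discarded, and it is useful to know why. Some repeat the information carried by the retained predictors, while others are pure noise. Building on Raftery and Dean [13], Maugis et al. [12] described these roles by a collection of models and compared the models with a BIC-like criterion. Their main theorem states that this criterion is consistent for a fixed number $Q$ of variables, under a compactness assumption.

Several related results are available. Zhang and Wang [18] proved the consistency of BIC combined with backward elimination. Ho et al. [7] obtained consistency results for the variable role model in clustering with missing data. For quadratic discriminant analysis in high dimension, Jiang and Liu [8] analyzed a likelihood ratio search under a stepwise detectability condition. Li and Liu [11] proved the consistency of an extended BIC for polynomial $Q$ and boundedly many relevant variables, and Tian and Feng [15] studied another information criterion. These three works assume bounded eigenvalues. Convex methods have been analyzed under irrepresentability conditions [6,17], and in the linear case they are optimal up to a constant factor [10]. To our knowledge, the dimension at which the criterion of [12] stops working has not been determined, nor has the dimension at which the roles stop being recoverable.

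This paper determines both. For the criterion of [12], maximized over its entire collection, we obtain the threshold with its constant (Theorem 1). A barrier near $\sqrt n$ is familiar for BIC in linear regression [3], where a single spurious predictor causes it. In our setting the failure is collective: about $\ln n$ noise variables enter together and share the cost of a change of model structure. We then give a procedure which recovers all the roles and variance forms with arbitrarily correlated redundant variables, possibly far more numerous than the observations (Theorem 2). Finally, we find the exact exponential number of noise variables that can be tolerated (Theorem 3).

Sections 2–4 recall the models and the criterion. Section 5 gives the threshold of the criterion, and Section 6 studies the modified procedure. Examples and a discussion follow in Sections 7 and 8. The proofs are in the appendices.

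## 2. Gaussian classification models

We observe $n$ independent copies of $(X,Z)\in\mathbb R^Q\times\{1,\dots,K\}$, with $K\ge2$ and density $h$. Class $k$ has probability $p_k\ge p_{\min}>0$ and sample size $n_k$. Given $Z=k$, the vector $X$ is Gaussian with positive definite variance matrix $\Sigma_k$. Constraints on the volumes, shapes and orientations of these matrices define the 14 forms of [1,2], listed in Appendix A.

For a set $A$ of variables, let $\Sigma_k^A=\operatorname{Var}(X^A\mid Z=k)$, and put

$$J(A)=\tfrac12\ln\det\operatorname{Var}(X^A)-\tfrac12\sum_kp_k\ln\det\Sigma_k^A,$$

$$H(A)=\tfrac12\sum_{j\in A}\ln\operatorname{Var}(X^j)-\tfrac12\sum_kp_k\ln\det\Sigma_k^A.$$

For $T$ disjoint from $A$, the increment $J(A\cup T)-J(A)$ is the Kullback–Leibler divergence from the law of $X^T$ given $(X^A,Z)$ to the closest Gaussian regression on $X^A$ which ignores the class. The increment of $H$ is the divergence to the closest law under which $X^T$ consists of independent Gaussian noise variables.

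The empirical versions $\hat J$ and $\hat H$ use $n_k/n$ and the maximum likelihood variance matrices. The increments of $n\hat J$ and $n\hat H$ are the corresponding loglikelihood ratios against separate regressions in each class.

## 3. The variable role models

A model $M=(m,r,l,S,R,U,W)$ partitions the variables into a relevant set $S\neq\emptyset$, a redundant set $U$ and an independent set $W$. The regressor set $R\subseteq S$ is empty exactly when $U$ is. The class densities are

$$\Phi(\mathbf x^S\mid\mu_k,\Sigma_{k(m)})\;\Phi(\mathbf x^U\mid a+\mathbf x^R\beta,\Omega_{(r)})\;\Phi(\mathbf x^W\mid\gamma,\tau_{(l)}),$$

where $\Phi$ is the Gaussian density and $m$ is one of the 14 forms. The form $r$ is spherical $[LI]$, diagonal $[LB]$ or general $[LC]$, and $l$ is $[LI]$ or $[LB]$. A block of at most one variable is regarded as spherical. We identify $M$ with its set of densities and write $\Xi(M)$ for its number of free parameters.

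Throughout, $h$ belongs to a model $M_0=(m_0,r_0,l_0,S_0,R_0,U_0,W_0)$ and fulfills the following conditions.

- **(C1)** There is no proper subset $A$ of $S_0$, the empty set included, given which $X^{S_0}$ is independent of $Z$.
- **(C2)** No row or column of $\beta$ vanishes.
- **(C3)** Each of $m_0,r_0,l_0$ has fewer parameters than any other form fulfilled by the corresponding true matrices.

These are the identifiability conditions of [12], with the uniqueness of $m_0$ made explicit. The variables of $G=S_0\cup U_0$ are called *informative*, and the $N=|W_0|$ others are called *noise variables*.

If the posterior class probabilities depend only on $\mathbf x^A$, they depend only on $\mathbf x^{A\cap S_0}$. Hence, by (C1), $X$ is independent of $Z$ given $X^A$ if and only if $A\supseteq S_0$. By (C2), every variable of $U_0$ is correlated with $X^{S_0}$. Therefore

$$h\in M\ \Longrightarrow\ S\supseteq S_0\ \text{ and }\ W\subseteq W_0.\tag{1}$$

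## 4. Model selection criterion

Let $\ell(f)$ be the loglikelihood of the predictors given the labels. Up to a term common to all models, the criterion of [12] is

$$\operatorname{crit}(M)=2\sup_{f\in M}\ell(f)-\Xi(M)\ln n.\tag{2}$$

We denote by $\hat M$ a maximizer over the whole collection.

Assumption (H2) of [12] requires, in every model, a Kullback–Leibler projection of $h$ lying in a compact set of identifiable parameters. We cannot use it. If some variable is irrelevant, then $h$ belongs to the unconstrained model in which all variables are relevant. There it violates (C1) but is a limit of densities fulfilling (C1), so the projection does not exist.

Some assumption is nevertheless needed. Take $U_0=\emptyset$ and four noise variables with variances $1,1,1,2$. Moving the last one to $U$, with one regressor and $l=[LI]$, gives a model which contains $h$ and has one parameter fewer than $M_0$. Its criterion exceeds that of $M_0$ by $\ln n+O_P(1)$. Assumption (A2) below excludes such reparametrizations. The procedure of Section 6 does not need it.

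## 5. Theoretical properties of the criterion

### 5.1. Assumptions

- **(A1)** The law of $(X^G,Z)$ is fixed, $N=N_n\to\infty$, and the noise variables have a common fixed variance $\tau$.
- **(A2)** Among the models on the variables $G$ which contain the law of $(X^G,Z)$, the restriction of $M_0$ has strictly the fewest parameters. This number is denoted $\Xi_G$.
- **(A3)** $\tau\ne\operatorname{Var}(X^j\mid X^A,Z=k)$ for all $k$, all $j\in G$ and all $A\subseteq G\setminus\{j\}$ with $|A|\le1$.

Assumption (A2) is automatic when $U_0=\emptyset$, and (A3) excludes finitely many values of $\tau$.

Let $\lambda(A)$ be the least number of parameters of a model on the variables $A$ which declares them all relevant and contains the law of $(X^A,Z)$. For any noise variable $i$, put

$$\Delta_0=\lambda(G)-\Xi_G+1,\qquad \Delta_1=\lambda(G\cup\{i\})-\Xi_G,\qquad \rho^\star=\min\big\{\Delta_0,\,(\sqrt{\Delta_1}-1)^2\big\}.$$

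We have $\Delta_0\ge1$ and, by Appendix A, $\Delta_1\ge\Delta_0+2$. With $\phi$ the standard normal density, let

$$\kappa=\frac1{\sqrt\pi}\max_{u\in\mathbb R}\int_0^\infty\frac{\phi(y-u)}{\sqrt y}\,dy\approx0.58,\qquad N_n^\star=\frac{\rho^\star}{2\kappa}\sqrt n\,(\ln n)^{5/4}.$$

### 5.2. The consistency threshold

**Theorem 1.** *Assume (A1)–(A3).*

1. *If $\limsup N/N_n^\star<1$, then $P(\hat M=M_0)\to1$.*
2. *If $\liminf N/N_n^\star>1$, then $P(\hat M=M_0)\to0$.*

*Without (A3), for every $\varepsilon>0$, the probability tends to one if $N\le n^{1/2-\varepsilon}$ and to zero if $N\ge n^{1/2+\varepsilon}$.*

The proof is given in Appendix C. No bound is put on the size of the competing models.

The two terms in $\rho^\star$ correspond to two competitors. Both declare all of $G$ relevant and regress a selected group of noise variables on a single variable. This regressor is informative for the first competitor. For the second, it is the most favorable noise variable.

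Unequal noise variances do not remove the barrier. Let the informative part be fixed, $l_0=[LB]$ and $i\in G$. The squared sample correlations $r_{ij}^2$, $j\in W_0$, are independent $\mathrm{Beta}(\frac12,\frac{n-2}2)$ variables. Thus $y_j=-n\ln(1-r_{ij}^2)$ has a density at least $cy^{-1/2}e^{-y/2}$. Consider the model with $S=G$, $m=[L_kC_k]$, $R=\{i\}$, $r=l=[LB]$ and $U=\{j:y_j>\ln n+1\}$. Its criterion exceeds that of $M_0$ by at least $|U|-O_P(\ln n)$, and $|U|$ is binomial with mean at least $cN/\sqrt{n\ln n}$. So (2) fails whenever $N\gg\sqrt n(\ln n)^{3/2}$.

## 6. The variable selection procedure

### 6.1. The general steps

Put $\xi(a)=Ka+\ln(nQ)$. As in the extended BIC [3], the term $\ln Q$ accounts for the number of candidates.

**Step A.** Choose $\hat S$ maximizing $n\hat J(A)-20|A|\,\xi(|A|)$ over $1\le|A|\le\min_kn_k/8$. Let $\hat s=|\hat S|$.

The next steps use Gaussian regressions, ignoring the class, of one or two of the remaining variables on $X^{\hat S}$. A constraint on such a regression is *rejected* if it lowers the maximized loglikelihood by more than $30\xi(\hat s)$.

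**Step B.** Put $j\notin\hat S$ in $\hat U$ if "all slopes of $j$ vanish" is rejected, and in $\hat W$ otherwise. Put $i\in\hat S$ in $\hat R$ if "the slope of $j$ on $i$ vanishes" is rejected for some $j\in\hat U$.

**Step C.** Select the forms as follows.

- Take $\hat r=[LC]$ if zero residual correlation is rejected for a pair in $\hat U$. Otherwise take $[LB]$ if equality of the residual variances is rejected for such a pair, and $[LI]$ if it is not.
- Take $\hat l=[LB]$ if equality of the residual variances is rejected for a pair in $\hat W$, and $[LI]$ otherwise.
- Take for $\hat m$ a form with fewest parameters among those whose maximized loglikelihood on $\hat S$ is within $5\hat s\,\xi(\hat s)$ of that of $[L_kC_k]$.

The resulting model is denoted $\tilde M$.

### 6.2. Consistency

Let $s=|S_0|$. The *gap* of a constraint is the smallest Kullback–Leibler divergence from the true law to a law obeying it, regressions being taken on $X^{S_0}$. Let $\delta$ be the minimum of the following numbers:

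- $\{J(S_0)-J(A)\}/|S_0\setminus A|$, for $A\not\supseteq S_0$ with $|A|<2s$;
- for each $j\in U_0$ and each $i\in R_0$, the largest gap among the constraints whose rejection selects it in Step B;
- for each of $r_0,l_0$ which is not $[LI]$, the largest gap among the pairwise constraints whose rejection selects it in Step C;
- the gap, divided by $s$, of each form which is false on $S_0$.

The first item is the analogue of the margin used for best subset regression (see for instance [5]). Conditions (C1)–(C3) imply $\delta>0$, since the constraints are closed and the divergence has compact sublevel sets.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $n,Q,K$ and $h$ with*

$$np_{\min}\ge Cs\ln(nQ)\qquad\text{and}\qquad n\delta\ge C\{Ks+\ln(nQ)\},$$

*we have $P(\tilde M\ne M_0)\le5n^{-2}$.*

The proof is in Appendix D. For fixed $h$, the Borel–Cantelli lemma gives almost sure consistency under (C1)–(C3) alone. The theorem also covers $r_0=[LC]$ with $|U_0|>n$, where the likelihood in (2) is unbounded at the true model.

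### 6.3. The largest number of noise variables

Define

$$c^\star=\min_{\emptyset\ne T\subseteq G}\frac{H(G)-H(G\setminus T)}{|T|},$$

which is positive by (1). Given an integer $b$ and $0<\eta\le1/34$, let $\hat G$ maximize $n\hat H(A)-\varpi|A|$ over $|A|\le b$, where

$$\varpi=\frac{\ln Q+2\ln n+b+3Kb\ln(1/\eta)}{1-\eta}.$$

If $\tau_j$ are the noise variances, put $D_\tau=\ln\big(\frac1N\sum_j\tau_j\big)-\frac1N\sum_j\ln\tau_j$.

**Theorem 3.**

1. *There is an absolute constant $C$ such that $P(\hat G\ne G)\le5n^{-2}$ whenever $|G|\le b$, $\ \eta^2np_{\min}\ge C(b+\ln n)$ and*
$$(1-18\eta)\,nc^\star\ge\ln Q+C(Kb+\ln n)/\eta.$$
2. *Let the law of $(X^G,Z)$ be fixed and $\limsup n^{-1}\ln Q<c^\star$. Take $b=\lfloor n^{1/4}\rfloor$ and $\eta=n^{-1/4}$, apply Steps A–C to the variables of $\hat G$ alone, and declare the others independent. Then $(m_0,r_0,S_0,R_0,U_0,W_0)$ is recovered with probability tending to one. BIC on the independent variables also recovers $l_0$, provided $l_0=[LI]$ or $nD_\tau/\ln n\to\infty$.*
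3. *For every law of $(X^G,Z)$ and every $Q>2|G|$, there is a finite family of densities, each made of this law and of $Q-|G|$ noise variables, on which every estimator of $G$ has average success probability at most*
$$\frac{nc^\star+\ln2}{\ln\{Q/(2|G|)\}}.$$
*If the law is fixed and $\liminf n^{-1}\ln Q>c^\star$, this success probability tends to zero.*

The proof is in Appendix D. Part 3 applies even to estimators which know the law of the informative variables and only have to locate them.

Minima over subsets such as $c^\star$, and the converse argument, come from the multiple access view of support recovery in Jin et al. [9] and Scarlett and Cevher [14]. Those works have independent predictors. Here the informative predictors are dependent, with unknown variance matrices which vary with the class.

When $|G|=1$ and $m_0=[LI]$, the family of Part 3 has $\delta=c^\star$. The term $\ln Q$ in the second condition of Theorem 2 is therefore necessary.

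## 7. Examples

Consider two classes with a common variance matrix on $s\ge2$ relevant variables, with $U_0=\emptyset$ and $\tau$ fulfilling (A3). Then $\Delta_0=1$. If the matrix is not diagonal, $\Delta_1=s+3$ and $\rho^\star=1$. If it is diagonal but not spherical, $\Delta_1=3$ and $\rho^\star=(\sqrt3-1)^2<1$. Each of the two competitors can thus determine the threshold.

Next, take two equiprobable classes and one informative variable with means $\pm\mu$ and unit variance. Then $c^\star=\frac12\ln(1+\mu^2)$. About $(1+\mu^2)^{n/2}$ noise variables can be tolerated, against $n^{1/2+o(1)}$ for (2).

Finally, take two standard normal variables with correlation $\varrho$ in one class and $-\varrho$ in the other, where $0<|\varrho|<1$. Neither variable is informative alone, so stepwise detectability fails. Theorems 2 and 3 still apply, and $c^\star=-\frac14\ln(1-\varrho^2)$.

## 8. Discussion

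The criterion of [12] remains consistent well beyond fixed dimension, but it stops near $\sqrt n$ noise variables. The roles themselves remain recoverable among exponentially many. Both limits have been located with their constants.

The results have some restrictions. They concern exact maximizers, as in [12], and give no guarantee for a stepwise search. Theorem 1 is asymptotic in $\ln n$, so its constant should not be read as a numerical prediction for moderate samples. We do not claim that the dependence on $s$ in Theorem 2 is optimal.

## Appendix A. The model forms and their dimensions

The table gives the number of variance parameters for $q$ variables, with $\nu_q=q(q+1)/2$.

| Forms | Constraint on $\Sigma_1,\dots,\Sigma_K$ | Parameters |
|---|---|---|
| $[LI]$; $[L_kI]$ | spherical: equal; free | $1$; $K$ |
| $[LB]$; $[L_kB]$ | diagonal: equal; proportional | $q$; $q+K-1$ |
| $[LB_k]$; $[L_kB_k]$ | diagonal: same determinant; free | $Kq-K+1$; $Kq$ |
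| $[LC]$; $[L_kC]$ | equal; proportional | $\nu_q$; $\nu_q+K-1$ |
| $[LDA_kD]$; $[L_kDA_kD]$ | commuting: same determinant; free | $\nu_q+(K-1)(q-1)$; $\nu_q+(K-1)q$ |
| $[LD_kAD_k]$; $[L_kD_kAD_k]$ | spectra: equal; proportional | $K\nu_q-(K-1)q$; $K\nu_q-(K-1)(q-1)$ |
| $[LC_k]$; $[L_kC_k]$ | same determinant; free | $K\nu_q-K+1$; $K\nu_q$ |

For a model $M$, put $t=|S\cap W_0|$, $u=|U\cap W_0|$ and $v=t+u$. We call $M$ *cheap* if $u\ge1$, $r=[LI]$ and $|R|=1$.

**Lemma 4.** *Assume (A1) and (A2). Let $M\neq M_0$ contain $h$, with $W\ne\emptyset$ and $l=[LI]$. Then $\Xi(M)-\Xi(M_0)\ge\max(1,v)$. Under (A3),*

$$\Xi(M)-\Xi(M_0)\ge\begin{cases}\max(1,2v)&\text{if $M$ is not cheap,}\\ u+\Delta_0+2t&\text{if $M$ is cheap and }R\subseteq G,\\ u+\Delta_1+2(t-1)&\text{if $M$ is cheap and }R\subseteq W_0.\end{cases}$$

**Proof.** A noise variable in $S$ contributes a diagonal block $\tau$ to each true variance matrix. Deleting this block preserves every constraint in the table, except possibly proportional spectra. In that case we use $[L_kC_k]$ after the deletion. The deletion saves $K$ means. By the table, it also saves at least one variance parameter unless $m$ is spherical, which (1) and (A3) exclude. In particular, under (A3),

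$$\lambda(A\cup\{j\})\ge\lambda(A)+3\qquad\text{for }A\supseteq S_0,\ j\in W_0\setminus A.\tag{A.1}$$

Return the noise variables of $U$ to $W$. This saves at least $u$ parameters, and at least $2u$ if $M$ is not cheap. Then return those of $S$, deleting them from $R$, where their slopes vanish. By (C2), $R$ stays nonempty if $U$ does. Each such return saves at least one parameter, and at least two under (A3). The final model contains $h$ and has $W=W_0$, so (A2) gives the bounds $\max(1,v)$ and $\max(1,2v)$.

If $M$ is cheap, its residual variance is $\tau$. Then (A3) and (1) force $G\subseteq S$, and

$$\Xi(M)\ge\lambda(S)+(2u+1)+(N-v+1),\qquad \Xi(M_0)=\Xi_G+N+1.$$

Inequality (A.1) gives the last two bounds. □

## Appendix B. Two likelihood bounds

For disjoint sets $T$ and $A$, consider Gaussian regressions of $X^T$ on $X^A$, with intercept and with separate parameters in each class. Let $\mathcal E(T|A)\geq0$ be their maximized loglikelihood minus the true conditional loglikelihood. It is the sum, over the variables $j$ of $T$ taken in order, of the terms $\mathcal E(j\,|\,A\cup\{\text{earlier variables of }T\})$. We write $\psi(y)=y-1-\ln y$ and $\Psi(\Theta)=\operatorname{tr}(\Theta-I)-\ln\det\Theta$.

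**Lemma 5.** *If $0<\eta<1$ and $\eta\min_k n_k\ge2|A\cup T|$, then, given the labels and the variables of $A$,*

$$\mathbb E\,e^{(1-\eta)\mathcal E(T|A)}\le\eta^{-3K|T|\,|A\cup T|}.$$

*In particular, if $\min_kn_k\ge4|A\cup T|$, then with conditional probability at least $1-e^{-x}$,*

$$\mathcal E(T|A)\le2x+5K|T|\,|A\cup T|.\tag{B.1}$$

**Proof.** By successive conditioning, it suffices to treat one variable and one class. Put $\nu=|A|+1$. The statistic is $\frac12\{V+Y-n_k-n_k\ln(Y/n_k)\}$, with independent $V\sim\chi^2_\nu$ and $Y\sim\chi^2_{n_k-\nu}$. Integrating against the gamma densities, its log Laplace transform at $1-\eta$ equals

$$\varphi(\eta n_k/2)-\varphi(n_k/2),\qquad\varphi(y)=\ln\Gamma(y-\nu/2)-y\ln y+y.$$

Since $(\ln\Gamma)'(y)\ge\ln y-1/y$, for $y\ge\nu$ we have

$$-\varphi'(y)\le\frac{\nu/2+1}{y-\nu/2}\le\frac{3\nu}y.$$

Integration gives the first claim. Markov's inequality with $\eta=1/2$ gives the second. □

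Let $\mathcal A_\eta(B)$ be the event that, for every class $k$ and every affine function $w$ of $X^B$,

$$\Big|\sum_{i:z_i=k}w(\mathbf x_i)^2-np_k\mathbb E(w^2\mid Z=k)\Big|\le\eta\,np_k\mathbb E(w^2\mid Z=k).$$

By [16, Theorem 5.39], an $n'\times q$ matrix with independent isotropic subgaussian rows has all its singular values within $C\sqrt q+x$ of $\sqrt{n'}$, with probability at least $1-2e^{-cx^2}$. The constants depend only on the subgaussian norm. Apply this in each class to the whitened variables and the constant $1$, and apply Chernoff's bound to $n_k$. With absolute constants, this gives

$$P(\mathcal A_\eta(B)^c)\le4Ke^{-c\eta^2np_{\min}}\qquad\text{if }\eta^2np_{\min}\ge C|B|.\tag{B.2}$$

**Lemma 6.** *Let $\eta\le1/34$. On $\mathcal A_\eta(A\cup T)$, every classwise Gaussian regression $f$ of $X^T$ on $X^A$ satisfies*

$$\ell(h)-\ell(f)\ge(1-17\eta)\,n\,\mathrm{KL}[h,f]-2\mathcal E(T|A)/\eta,$$

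*where the likelihoods and the divergence refer to $X^T$ given $(X^A,Z)$.*

**Proof.** Work in class $k$, in coordinates where the true residual matrix $\epsilon$ has standard normal entries. Let $\Pi$ be the projection on the design. Put $V=\epsilon'\Pi\epsilon$ and $\hat C=(\epsilon'\epsilon-V)/n_k$. The class contributes $\mathcal E_k=\frac12\{n_k\Psi(\hat C)+\operatorname{tr}V\}$ to $\mathcal E(T|A)$. On the event considered,

$$\|\epsilon'\epsilon-n_kI\|\le4\eta n_k,\qquad\|V\|\le4\eta^2n_k,\qquad\|\hat C-I\|\le1/2.$$

Let $f$ have residual precision $\Theta$ and residuals $\epsilon+D$, where $\Pi D=D$. We use

$$2\operatorname{tr}(\Theta D'\epsilon)\ge-\eta\operatorname{tr}(\Theta D'D)-\operatorname{tr}(\Theta V)/\eta.$$

With $F=\epsilon'\epsilon-n_kI-V/\eta$, this yields

$$2\{\ell_k(h)-\ell_k(f)\}\ge(1-\eta)\operatorname{tr}(\Theta D'D)+n_k\Psi(\Theta)+\operatorname{tr}\{(\Theta-I)F\}-\operatorname{tr}V/\eta.$$

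We have $\|F\|\le8\eta n_k$. On $[\frac12,\frac32]$, $(y-1)^2/3\le\psi(y)\le(y-1)^2$. Writing $F=n_k(\hat C-I)-(\eta^{-1}-1)V$, we get

$$\operatorname{tr}F^2\le6n_k^2\Psi(\hat C)+8n_k\operatorname{tr}V\le16n_k\mathcal E_k.$$

Put $F_1=F/(16\eta n_k)$. The minimum over $\Theta$ of $\Psi(\Theta)+\operatorname{tr}\{(\Theta-I)F_1\}$ is $-\Psi(I+F_1)\ge-\operatorname{tr}F_1^2$. Therefore

$$2\{\ell_k(h)-\ell_k(f)\}\ge(1-16\eta)\{\operatorname{tr}(\Theta D'D)+n_k\Psi(\Theta)\}-3\mathcal E_k/\eta.$$

On the event, the term in braces on the right is at least $2(1-\eta)np_k$ times the divergence in class $k$. Summing over $k$ ends the proof. □

## Appendix C. Proof of the criterion threshold theorem

Rescale all variables so that $\tau=1$. In this appendix, constants may depend on the informative law, and "w.h.p." means with probability tending to one. Put

$$\Lambda=\ln n,\qquad a_n=\kappa n^{-1/2}\Lambda^{-1/4},\qquad\rho_n=2Na_n/\Lambda,$$

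so that $N/N_n^\star=\rho_n/\rho^\star$.

Let $h^\circ\in M_0$ be $h$ with each noise mean replaced by its sample mean, and let

$$\operatorname{gain}(M)=2\Big\{\sup_M\ell-\ell(h^\circ)\Big\}.$$

Let $y_j\sim\chi^2_{n-1}/n$ be the sample variances of the noise variables and $\bar y$ their mean. Lemma 5 gives

$$0\le\operatorname{gain}(M_0)\le O_P(1)+nN\psi(\bar y)=O_P(1+N/n).\tag{C.1}$$

Regress a noise variable $j$ on another variable $i$. Given the labels and all variables other than $j$, the explained and residual sums of squares are independent, with $\mathrm{ess}_{ij}\sim\chi_1^2$ and $\mathrm{rss}_{ij}\sim\chi^2_{n-2}$. With residual variance $w$, this regression contributes to the gain the amount

$$g_{ij}(w)=\mathrm{ess}_{ij}+Y_{ij}(w),\qquad Y_{ij}(w)=(1-1/w)\,\mathrm{rss}_{ij}-n\ln w.$$

Its tail is described in Lemma 7, stated at the end of this appendix.

### C.1. Consistency

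By passing to subsequences, it suffices to treat two cases:

- the *small case* $N\le n^{1/2-\varepsilon}$, without (A3);
- the *large case* $N\ge n^{1/4}$, with (A3) and $\limsup\rho_n<\rho<\rho^\star$ for a fixed $\rho$.

We use $t,u,v$ from Appendix A and put $d=d(M)=\Xi(M)-Q$. Then $d\ge|S|+|U|\ge\max(1,v)$, and $d\ge Q$ if $l=[LB]$. The value $d_0=d(M_0)$ is constant. Call $M\ne M_0$ a *rival* if $\operatorname{crit}(M)\ge\operatorname{crit}(M_0)$. A rival satisfies

$$(d-d_0)\Lambda\le\operatorname{gain}(M).\tag{C.2}$$

We show that w.h.p. there is none. All bounds below hold w.h.p. uniformly over the models considered.

*Step 1: a bound for all models.* Order $B=G\cup S\cup U$ as

$$S\cap G,\quad S\cap W_0,\quad U\cap G,\quad U\cap W_0,\quad W\cap G.$$

Let $\mathrm{pa}(j)$ consist of the earlier variables on which $M$ lets the conditional density of $j$ depend, together with all earlier variables of $G$. Put $\mathcal E(M)=\sum_{j\in B}\mathcal E(j|\mathrm{pa}(j))$.

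Under $h$, the law of $X^j$ given $Z$ and all earlier variables depends only on $Z$ and $\mathrm{pa}(j)$. Lemma 5 therefore applies successively to these terms. Every nondiagonal form has at least $\nu_q$ parameters, so $\sum_j(1+|\mathrm{pa}(j)|)\le Cd$. Hence, for fixed $\eta$ and given labels with $n_k\ge np_k/2$,

$$\mathbb Ee^{(1-\eta)\mathcal E(M)}\le\eta^{-Cd}.$$

At most $C3^v\binom Nv$ models have a given value of $v$. A union bound gives

$$2\mathcal E(M)\le\frac{2}{1-\eta}\,v\ln\frac{eN}v+o(\Lambda)\,d,\tag{C.3}$$

where the first term is zero if $v=0$.

We have $\operatorname{gain}(M)\le2\mathcal E(M)+g_W$, where $g_W$ is the gain obtained by fitting the form $l$ to $W\cap W_0$ alone. W.h.p., $g_W\le\sum_jn\psi(y_j)\le CN$ and $\max_j|y_j-1|\le C\sqrt{\ln N/n}$. If $l=[LI]$ and $v\le N/2$, it follows that

$$g_W\le\frac{n}{N-v}\Big\{\sum_{j\in W\cap W_0}(y_j-1)\Big\}^2\le O_P(1)+\frac{Cv^2\ln N}N.\tag{C.4}$$

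Otherwise $d\ge N/2$. Since $\min(N,v^2\ln N/N)\le v\sqrt{\ln N}$, we have $g_W\le o(\Lambda)d$ in all cases. Thus the right-hand side of (C.3) also bounds $\operatorname{gain}(M)$.

*Step 2: rivals are small.* In the small case take $\eta=\varepsilon$. Then

$$\operatorname{gain}(M)\le(1-\varepsilon)v\Lambda+o(\Lambda)d,\tag{C.5}$$

and (C.2) shows that rivals have bounded $d$.

In the large case take $\eta=1/21$. The first term of (C.3) is at most $0.95\,v\Lambda$ if $v\ge n^{1/20}$, and is $O(n^{1/20}\Lambda)$ otherwise. So rivals have $d\le n^{1/10}$. For models with $d\le n^{1/10}$, (C.3) and (C.4) give

$$2\mathcal E(M)\le1.1\,v\Lambda+o(\Lambda)d,\qquad g_W=o(\Lambda).\tag{C.6}$$

In both cases, rivals have $l=[LI]$ and $W\neq\emptyset$.

*Step 3: wrong models.* Fix $t_0$. We claim that no model with $h\notin M$ and $d\le n^{1/10}$ is a rival, provided $m$ is spherical or $t\le t_0$.

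For such a model, the restriction to $B$ does not contain the true law, because the remaining variables are spherical noise. Consider the minimum divergence on $B$. The optimal slopes are the population least squares slopes, which vanish for noise regressors and noise responses. The minimum thus depends only on the forms, on the traces of $S,R,U,W$ on $G$, and on $t$ and $u$. It does not depend on $u$ unless $r=[LI]$.

In a spherical block, each noise variable contributes a nonnegative term, which vanishes exactly when the block variances equal one. Keeping only one such term gives a lower bound, and this bound vanishes only if the original minimum does. Finitely many values remain. Each is attained, because the forms are closed, and is therefore positive. So the divergence is at least some $c>0$.

By (B.1) and (B.2), w.h.p. $\mathcal A_{1/34}(B)$ holds and $\mathcal E(B|\emptyset)=O(n^{1/5})$ for all $|B|\le|G|+n^{1/10}$. Lemma 6 gives $\operatorname{gain}(M)\le-cn+O(n^{1/5}+N)$, which contradicts (C.2).

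In the small case, every rival therefore contains $h$. Lemma 4 and (C.5) then contradict (C.2). From now on we consider the large case.

*Step 4: cheap models.* W.h.p. $\max_{i,j}|\mathrm{rss}_{ij}-n|\le C\sqrt{n\Lambda}$. The best common residual variance of any group of noise variables then lies in $1\pm C\sqrt{\Lambda/n}$. On this interval, $|g_{ij}'(w)|\le C'\sqrt{n\Lambda}$. Take a grid of mesh $1/(\sqrt n\Lambda)$, which has $O(\Lambda^{3/2})$ points. For $T\subseteq W_0\setminus\{i\}$, put

$$F_{i,T}=\max_{w\text{ in the grid}}\ \sum_{j\in T}\big(g_{ij}(w)-\Lambda+\Lambda^{-1/3}\big)_+.$$

For a cheap model with $R=\{i\}$, let $F(M)=F_{i,W_0\setminus S}$. Let $M'$ be $M$ with the noise variables of $U$ returned to $W$. The grid error is $O(\Lambda^{-1/2})$ per variable. Hence, if $d\le n^{1/10}$,

$$\operatorname{gain}(M)\le2\mathcal E(M')+u\Lambda+F(M)+o(\Lambda),\qquad d(M')\le d-u.\tag{C.7}$$

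Given the labels and the variables outside $T$, the summands are independent. For fixed $0<\vartheta<1/2$, Lemma 7 bounds the Laplace transform of each by $1+(2+o(1))a_n\vartheta/(1-2\vartheta)$. Thus, conditionally,

$$\mathbb Ee^{\vartheta F_{i,T}}\le C\Lambda^{3/2}\exp\Big(\frac{\rho\vartheta\Lambda}{1-2\vartheta}\Big).\tag{C.8}$$

Put $\sigma=1+\sqrt\rho$ and apply Markov's inequality with $T=W_0\setminus\{i\}$. For $i\in G$, take $\vartheta$ arbitrarily small. For $i\in W_0$, take $2\vartheta=1/\sigma$, which makes the exponent in (C.8) equal to $\sqrt\rho\,\Lambda/2$, and sum over the $N\le n^{1/2+o(1)}$ values of $i$. We get

$$F(M)\le(\rho+o(1))\Lambda\ \text{ if }i\in G,\qquad F(M)\le(\sigma^2+o(1))\Lambda\ \text{ if }i\in W_0.\tag{C.9}$$

We also need a joint bound when $i\in W_0$ and $d(M')$ is bounded. There are $O(N^t)$ such pairs $(M',i)$ with a given $t$. The statistic $\mathcal E(M')$ does not involve the variables of $W_0\setminus S$. Multiplying its Laplace transform by (C.8), with $2\vartheta=1/\sigma$, we obtain for every fixed $\eta$

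$$F(M)/\sigma+2(1-\eta)\mathcal E(M')\le(t+\sqrt\rho+o(1))\Lambda.$$

Add $1-1/\sigma$ times the second bound of (C.9), and let $\eta\to0$. This gives

$$F(M)+2\mathcal E(M')\le(\sigma^2+t-1+o(1))\Lambda.\tag{C.10}$$

*Step 5: conclusion.* By (1) and (A3), a model with $m$ spherical and $t\ge1$ does not contain $h$. By Step 3, it is not a rival.

For the other models, let $(d',v')=(d-u,t)$ if $M$ is cheap, and $(d',v')=(d,v)$ otherwise. Counting parameters gives $d'\ge2v'$. By (C.2), (C.6), (C.7) and (C.9), a rival satisfies

$$d'-d_0\le(0.55+o(1))d'+C.$$

So $d'$ and $t$ are bounded, and Step 3 shows that $h\in M$. Lemma 4 and (C.2) now leave three possibilities.

- If $M$ is not cheap, (C.6) gives $\max(1,2v)\le1.1v+o(1)$.
- If $M$ is cheap and $i\in G$, (C.6), (C.7) and (C.9) give $\Delta_0+2t\le\rho+1.1t+o(1)$.
- If $M$ is cheap and $i\in W_0$, then $t\geq1$, and (C.7) and (C.10) give $\Delta_1+2(t-1)\le\sigma^2+t-1+o(1)$.

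All three are impossible, since $\rho<\Delta_0$ and $\sigma^2<\Delta_1$. □

### C.2. Inconsistency

Along a subsequence, let $\rho_n\to\rho\in(\rho^\star,\infty]$. Let $w_n$ be given by Lemma 7. For a variable $i$, put

$$F_i=\sum_{j\in W_0\setminus\{i\}}(g_{ij}(w_n)-\Lambda)_+.$$

If $F_i>0$, let $M_i$ have $S=G\cup\{i\}$ with a form attaining $\lambda(S)$, $R=\{i\}$ and $r=l=[LI]$. Let its set $U$ consist of the indices of the positive terms, and let $W$ contain the other noise variables. Then

$$\operatorname{crit}(M_i)-\operatorname{crit}(M_0)\ge F_i-\Delta\Lambda-\operatorname{gain}(M_0),\tag{C.11}$$

where $\Delta=\Delta_0$ for $i\in G$ and $\Delta=\Delta_1$ for $i\in W_0$.

*An informative regressor.* Suppose $\rho>\Delta_0$ and fix $i\in G$. By Lemma 7 and dominated convergence, the independent terms of $F_i$ have mean $(2+o(1))a_n$ and second moment $O(a_n)$. Hence $F_i=(1+o_P(1))\rho_n\Lambda$. Since $1+N/n=o(\rho_n\Lambda)$, (C.1) shows that (C.11) is positive w.h.p. This argument does not use (A3), and it covers $N\ge n^{1/2+\varepsilon}$.

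*A noise regressor.* In the remaining case, $\rho\le\Delta_0<\Delta_1<(1+\sqrt\rho)^2$. Fix $y$ with $\Delta_1<y<(1+\sqrt\rho)^2$. It suffices to find w.h.p. a noise variable $i$ with $F_i>y\Lambda$.

We first reduce the problem to conditionally independent trials. Let $I$ consist of $\lfloor\sqrt n\rfloor$ noise variables, and let $T=W_0\setminus I$, so that $|T|\sim N$. The centered noise columns $x^j$ are independent standard Gaussian vectors in dimension $n-1$. Let $(e_i)_{i\in I}$ be the Gram–Schmidt orthonormalization of the columns in $I$. Chi-square tail bounds give, w.h.p.,

$$\max_{i\in I}\big\|e_i-x^i/\|x^i\|\big\|\le Cn^{-1/4}.$$

For $i\in I$ and $j\in T$, define

$$\epsilon_{ij}=\langle x^j,e_i\rangle,\qquad \widetilde{\mathrm{rss}}_j=\|x^j\|^2-\sum_{i\in I}\epsilon_{ij}^2+V_j,$$

where the $V_j$ are auxiliary independent $\chi^2_{|I|-1}$ variables. The variables $\epsilon_{ij}\sim\mathcal N(0,1)$ and $\widetilde{\mathrm{rss}}_j\sim\chi^2_{n-2}$ are all independent. Gaussian and chi-square tail bounds give, w.h.p. for all $i$ and $j$,

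$$|\mathrm{ess}_{ij}-\epsilon_{ij}^2|\le Cn^{-1/4}\Lambda,\qquad|\mathrm{rss}_{ij}-\widetilde{\mathrm{rss}}_j|\le Cn^{1/4}\sqrt\Lambda.$$

Put $\tilde Y_j=(1-1/w_n)\widetilde{\mathrm{rss}}_j-n\ln w_n$. As $w_n-1=O(\sqrt{\Lambda/n})$, we have w.h.p. for all $i\in I$

$$F_i\ge\tilde F_i:=\sum_{j\in T}b_{ij},\qquad b_{ij}=(\epsilon_{ij}^2+\tilde Y_j-\Lambda-n^{-1/5})_+\,\mathbb I\{\tilde Y_j\le\Lambda-\Lambda^{1/4}\}.$$

Given $\tilde Y$, the $\tilde F_i$ are independent and identically distributed.

Fix $\vartheta<1/2$ and put $q_j=\mathbb E(e^{\vartheta b_{ij}}-1\mid\tilde Y_j)$. These variables are independent and have the sign of $\vartheta$. The truncation gives $|q_j|\le C_\vartheta e^{-\Lambda^{1/4}/2}$, and Lemma 7 gives $\mathbb Eq_j=(2+o(1))a_n\vartheta/(1-2\vartheta)$. By Chebyshev's inequality,

$$\frac1\Lambda\ln\mathbb E(e^{\vartheta\tilde F_i}\mid\tilde Y)=\frac1\Lambda\sum_j\ln(1+q_j)\xrightarrow{P}\frac{\rho\vartheta}{1-2\vartheta}.$$

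For $\vartheta\ge1/2$, the transform is infinite w.h.p. Along a further subsequence these limits hold almost surely for rational $\vartheta$, and then for all $\vartheta$ by monotonicity.

The limit is finite near zero, lower semicontinuous, differentiable on its domain and steep. Under these conditions, the Gärtner–Ellis theorem [4, Theorem 2.3.6] gives a large deviation principle for $\tilde F_i/\Lambda$, at speed $\Lambda$, whose rate is the Legendre transform of the limit. This rate is $\frac12(\sqrt y-\sqrt\rho)^2$ at $y$. Hence

$$P(\tilde F_i>y\Lambda\mid\tilde Y)\ge n^{-(\sqrt y-\sqrt\rho)^2/2-o(1)}\gg n^{-1/2}.$$

W.h.p. one of the $\lfloor\sqrt n\rfloor$ trials succeeds. □

**Lemma 7.** *Omit the indices $i,j$. Uniformly in $|w-1|\le C\sqrt{\Lambda/n}$ and $x\ge-1$,*

$$P(g(w)>\Lambda+x)\le(1+o(1))\,a_ne^{-x/2}.$$

*Moreover, there is $w_n=1+O(\sqrt{\Lambda/n})$ such that, whenever $x_n\to x\ge0$,*

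$$P\big(g(w_n)>\Lambda+x_n,\ Y(w_n)\le\Lambda-\Lambda^{1/4}\big)\sim a_ne^{-x/2}.$$

**Proof.** Let $\omega(y)=e^{y/2}P(\chi_1^2>y)$. Then $\omega\le1$, and $\omega(y)=e^{y/2}$ for $y\le0$. For $y>0$ we have $\omega(y)\le\sqrt{2/(\pi y)}$, with asymptotic equality as $y\to\infty$.

We have $\mathbb Ee^{Y/2}=1/w$. Under the law tilted by $we^{Y/2}$, denoted by a star, $\mathrm{rss}\sim w\chi^2_{n-2}$. Therefore

$$P(g>\Lambda+x)=w^{-1}n^{-1/2}e^{-x/2}\,\mathbb E^*\omega(\Lambda+x-Y).$$

Put $\theta=(w-1)\sqrt{(n-2)/2}$. Under the tilted law, $Y=\theta^2+2\theta\zeta_n+o(1)$, where the remainder is deterministic and $\zeta_n$ is a standardized $\chi^2_{n-2}$ variable. The density of $\zeta_n$ converges to $\phi$ uniformly and in $L^1$. Its convolution with $y^{-1/2}\mathbb I_{y>0}$ therefore converges uniformly, and the same holds for $-\zeta_n$.

Fix $\varepsilon>0$. If $\theta^2\le(1-\varepsilon)\Lambda$, Chebyshev's inequality gives $P^*(Y>(1-\varepsilon/2)\Lambda)=O(1/\Lambda)$. The expectation is then $O(\Lambda^{-1/2})$. If $\theta^2>(1-\varepsilon)\Lambda$, negative arguments of $\omega$ contribute $O(1/|\theta|)$, and positive arguments contribute at most $(\kappa+o(1))|\theta|^{-1/2}$. Letting $\varepsilon\to0$ proves the upper bound.

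Let $u^\star$ attain the maximum defining $\kappa$, and choose $w_n$ so that $\theta=\sqrt\Lambda-u^\star$. Under the tilted law, $(\Lambda+x_n-Y)/(2\sqrt\Lambda)$ converges in law to $\mathcal N(u^\star,1)$. Fatou's lemma gives

$$\liminf\Lambda^{1/4}\,\mathbb E^*\big[\omega(\Lambda+x_n-Y);\,Y\le\Lambda-\Lambda^{1/4}\big]\ge\kappa,$$

which matches the upper bound. □

## Appendix D. Proofs for the variable selection procedure

**Proof of Theorem 2.** By (B.2) and $K\le1/p_{\min}\le n$, with probability at least $1-n^{-2}$ the event $\mathcal A_{1/34}(B)$ holds for all $|B|\le3s$. It implies $\min_kn_k\ge16s$.

For a candidate $A$, write $T=S_0\setminus A$ and $T'=A\setminus S_0$, with sizes $t$ and $t'$. By (B.1), outside a further event of probability $4n^{-2}$,

$$\mathcal E(T'|S_0)\le4t'\ln(nQ)+5Kt'(s+t')\quad\text{for all }t'\le\min_kn_k/8,\tag{D.1}$$

$$\mathcal E(T|A)\le4(t+t')\ln(nQ)+5Kt(s+t')\quad\text{for all }|A|<2s.\tag{D.2}$$

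Indeed, each family fails with probability at most $\sum_{q\ge1}Q^q(nQ)^{-2q}\le2n^{-2}$.

The true regression of $T'$ on $S_0$ ignores the class. Hence

$$n\{\hat J(A)-\hat J(S_0)\}\le\mathcal E(T'|S_0)-n\{\hat J(A\cup S_0)-\hat J(A)\},$$

and the last increment is nonnegative. Let $A\ne S_0$.

If $t'\ge2t$, then $|A|-s\ge t'/2>0$. The penalty increases by at least $10t'\{K(2s+t'/2)+\ln(nQ)\}$, which exceeds the bound (D.1).

If $t'<2t$, then $|A|<2s$. Since $J(A\cup S_0)=J(S_0)$, Lemma 6 bounds the last increment below by $nt\delta/2-68\mathcal E(T|A)$. Both $\mathcal E$ terms and any saving in penalty are $O(t\xi(s))$, with absolute constants. They are dominated by $nt\delta/2$ when $C$ is large. Thus $\hat S=S_0$.

In Steps B and C, (D.1) gives $\mathcal E(T'|S_0)\le30\xi(s)$ for $t'\le2$. A true constraint lowers the maximized loglikelihood by at most this amount, so it is not rejected. By Lemma 6, a constraint with gap at least $\delta$ lowers it by at least $n\delta/2-68\cdot30\,\xi(s)$, so it is rejected. This identifies $U_0,W_0,R_0,r_0$ and $l_0$.

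Finally, (D.2) with $A=\emptyset$ gives $\mathcal E(S_0|\emptyset)\le5s\xi(s)$. The same argument retains exactly the true forms on $S_0$, and (C3) gives $\hat m=m_0$. □

**Proof of Theorem 3.** *Part 1.* By (B.2), $\mathcal A_\eta(G)$ holds with probability at least $1-n^{-2}$. It implies $\eta\min_kn_k\ge2b$.

Consider the pairs $A\subseteq G$ and $\emptyset\neq T\subseteq W_0$ with $|A\cup T|\le b$. By Lemma 5, the probability that one of them has $\mathcal E(T|A)\ge\varpi|T|$ is at most

$$\sum_{t\ge1}2^{|G|}Q^t(Qn^2e^b)^{-t}\le2n^{-2}.$$

Outside this event, $n\{\hat H(A\cup T)-\hat H(A)\}\le\mathcal E(T|A)<\varpi|T|$ for all these pairs. So $\hat G\subseteq G$.

By (B.1), with probability at least $1-2n^{-2}$, we have $\mathcal E(T|G\setminus T)\le7|T|(Kb+\ln n)$ for all nonempty $T\subseteq G$. Lemma 6 then gives

$$n\{\hat H(G)-\hat H(G\setminus T)\}\ge|T|\{(1-17\eta)nc^\star-14(Kb+\ln n)/\eta\}>\varpi|T|.$$

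The last inequality follows from the hypothesis and $(1-17\eta)(1-\eta)\ge1-18\eta$. Hence $\hat G=G$.

*Part 2.* Apply Part 1, and then Theorem 2 to the fixed set $G$. Only the form $l$ remains, and we may assume $N\ge2$.

Write the sample variances as $\tau_jy_j$, and let $\hat D_\tau$ be $D_\tau$ computed from them. BIC selects $[LB]$ when $nN\hat D_\tau>(N-1)\ln n$. If the variances are equal, then $nN\hat D_\tau\le\sum_jn\psi(y_j)$, which has mean $O(N)$. By Markov's inequality, the error probability is $O(1/\ln n)$.

Otherwise, put $w_j=\tau_j/\sum_i\tau_i$. Jensen's inequality gives

$$\hat D_\tau\ge D_\tau+\sum_j(w_j-1/N)\ln y_j.$$

The sum is centered. Since $D_\tau$ is the divergence from the uniform weights to $(w_j)$, Pinsker's inequality bounds the variance of the sum by $CD_\tau/n$. Thus $\hat D_\tau\ge(1-o_P(1))D_\tau$, and $[LB]$ is selected with probability tending to one.

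*Part 3.* Let $T$ attain the minimum defining $c^\star$. Put $t=|T|$ and $q=1+\lfloor(Q-|G|)/t\rfloor$, so that $q\ge Q/(2|G|)$.

For each $j\in T$, reserve a block of $q$ coordinates. One of them carries $X^j$, and the others are noise variables with the mean and variance of $X^j$. Put $G\setminus T$ at fixed positions, and fill any remaining positions with noise as in the first block. This defines $q^t$ laws $P_a$ with distinct informative sets.

Let $P_*$ be the law under which all block coordinates are noise. For one observation,

$$\mathrm{KL}[P_a,P_*]=H(G)-H(G\setminus T)=tc^\star.$$

The mutual information between a uniform index $a$ and the sample is therefore at most $ntc^\star$. Fano's inequality bounds the average success probability by $(ntc^\star+\ln2)/(t\ln q)$, which gives the stated bound.

For the last claim, use $P_*$ as a reference measure on the disjoint events on which the estimator returns each $a$. For every $\varepsilon>0$, the average success probability is at most

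$$\max_aP_a^{\otimes n}\Big(\ln\frac{dP_a^{\otimes n}}{dP_*^{\otimes n}}>nt(c^\star+\varepsilon)\Big)+q^{-t}e^{nt(c^\star+\varepsilon)}.$$

The loglikelihood ratio of one observation has mean $tc^\star$, and its law depends neither on $a$ nor on $Q$. The first term thus tends to zero by the law of large numbers. The second tends to zero for small $\varepsilon$. □
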